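# Only the static part of the weights is hard: statistical query complexity of a functional single index model with repeated outcomes and Gaussian scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional single index model, repeated outcomes depend on covariates $Z$ through an unknown link applied to a time-varying score $w(t)^{\mathrm T}Z$. We ask when the weights can be found with polynomial resources if the dimension is large and the link is smooth but may oscillate rapidly. We take $Z$ standard normal and measured once per subject, smooth weights whose direction keeps turning, and a within-subject covariance of random effects type. The answer is governed by the variance $V$ left in the link after the static part of the score is averaged out. With two visits per subject, possibly close in time, we estimate the direction of the weights from $1/V$ subjects, up to polynomial factors. This holds for weights that have constant Euclidean norm, have bounded rank, or are nonnegative. Conversely, suppose a constant component of the weights is hidden among irrelevant scores. For every link there is then a dependence in the same class under which efficient statistical query procedures need $V^{-1+o(1)}$ subjects, up to polynomial factors. For weights of constant Euclidean norm or bounded rank, we obtain a necessary and sufficient condition for polynomial learnability by statistical queries.

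## 1. Introduction

Single index models reduce many covariates to one score and leave the effect of that score unspecified. Carroll et al. (1997) added a linear term and a known outer link. Jiang, Ma and Wang (2015) extended this model to repeated outcomes and let the weights change with time. They proposed applying it to high-dimensional covariates such as gene expression. They also noted that their theory presumes an iteration that has already found the correct root. The goal of this paper is to determine when that root can be found.

Let a generic subject have outcomes $D_1,\dots,D_M$ at times $T_1,\dots,T_M\in[0,1]$, scores $Z\in\mathbb R^d$ and further covariates $X$. The model of Jiang, Ma and Wang is
$$E(D_k\mid X,Z,T_k)=H\big[m\{w(T_k)^{\mathrm T}Z\}+\beta^{\mathrm T}X\big].\tag{1}$$
We consider scores recorded once, at baseline. If $X$ is independent of the scores and times, averaging over $X$ gives
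$$E(D_k\mid Z,T_k)=\mu(U_k),\qquad U_k=w(T_k)^{\mathrm T}Z,\tag{2}$$
with an unknown link $\mu$. We work with (2) and $Z\sim N(0,I_d)$. We do not require a monotone link, and in particular we allow the sinusoidal links used in the simulations of Jiang, Ma and Wang.

For constant weights the problem is well understood. Monotone Lipschitz links can be learned efficiently [Kalai and Sastry (2009)]. In general, efficient statistical query procedures need about $d^{k/2}$ observations, where the generative exponent $k$ can be arbitrarily large for smooth links [Damian et al. (2024)]. For a noisy cosine link with frequency of order $\sqrt d$, learning is hard under worst-case lattice assumptions [Bruna et al. (2021), Song, Zadik and Bruna (2021)]. Moving weights do not by themselves remove this difficulty.

**Proposition 1.** *Let $Y\sim N(0,I_p)$ and $E(D\mid Y)=\mu(e^{\mathrm T}Y)$ with $|e|=1$. Without knowing $e$ or $\mu$, one can convert $(Y,D)$ into a single-visit observation from (2) with $w(t)=(e\cos t,\,e\sin t)\in\mathbb R^{2p}$.*

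The proof is in Appendix A. We show that a second visit changes the problem, and we measure by how much. Let $a$ be the length of the part of $w(t)$ that does not move. In the basic case, $a$ is the distance from the origin to the affine hull of the weight curve. Let $V(a)$ be the variance of the link after a normal component of standard deviation $a$ has been averaged out of the score.

Under the conditions of Section 2.3, $1/V(a)$ subjects suffice up to polynomial factors. Under the least favorable dependence, efficient statistical query procedures need nearly that many. The curve in Proposition 1 has $a=0$. With two visits it is therefore learnable in polynomial time for all links that have polynomially bounded derivatives and inverse polynomial variance, including the lattice-hard ones.

The closest earlier work is that of Damian, Lee and Bruna (2025), who find the sample exponent of Gaussian multi-index models; see also Latourelle-Vigeant and Misiakiewicz (2026). Two visits at given times form a two-index model. The exponent describes a fixed low-dimensional law, and the constants depend on that law. The exponential cost studied here lies in those constants.

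Correlated inputs are known to help in learning Boolean functions [Bshouty et al. (2005), Cornacchia, Mikulincer and Mossel (2026)], and a random shift of the inputs helps in single index models [Cornacchia, Mikulincer and Mossel (2025)]. In our setting the input stays fixed and the unknown target moves. We are not aware of an earlier characterization for this case.

Our procedure uses products of a subject's outcomes, as do the second-order estimating equations of Prentice and Zhao (1991). Its Hermite moments go back to Li (1992), and its last step adapts the Hermite updates of Dudeja and Hsu (2018) and Damian et al. (2024). Two ingredients are new. The first is that products at nearby times reveal either the direction of the weights or the entire curve up to translation and scale. The second is the construction, for any link, of a dependence under which the products are essentially blind to translation.

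The paper is arranged as follows. Section 2 gives the notation, the procedure and the main theorems. Section 3 evaluates the bounds for sinusoidal links, and Section 4 contains a discussion. All proofs are in the Appendices.

## 2. Product moments and estimation procedure

### 2.1. Notation

We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $G,G'$ for independent standard normal variables. Put
$$\sigma(t)=|w(t)|,\qquad \bar\sigma=\max_t\sigma(t),\qquad \theta(t)=w(t)/\sigma(t).$$
Any normalization recovers $w$ from $\theta$, so we measure the error by $\operatorname{err}(\hat\theta)=\min_\pm\sup_t|\hat\theta(t)\pm\theta(t)|$.

Let $h_k$ be the orthonormal Hermite polynomials, and let $\mu_k(t)=E[\mu\{\sigma(t)G\}h_k(G)]$. Mehler's formula states that $E\{h_k(G_1)h_l(G_2)\}=\rho^k1(k=l)$ for a standard normal pair with correlation $\rho$. For $0\le a\le\bar\sigma$, define
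$$V(a)=\operatorname{var}\Big[E\big\{\mu\big(\sqrt{\bar\sigma^2-a^2}\,G+aG'\big)\mid G\big\}\Big]=\sum_{k\ge1}\mu_k(t^*)^2\Big(1-\frac{a^2}{\bar\sigma^2}\Big)^k,\tag{3}$$
where $t^*$ is any time with $\sigma(t^*)=\bar\sigma$.

For $B\ge1$, let
$$a_B=\min\Big\{\Big|\int w\,d\nu\Big|:\ \nu\text{ a signed measure},\ \nu([0,1])=1,\ |\nu|([0,1])\le B\Big\}.\tag{4}$$
As $B$ grows, $a_B$ decreases to the distance $a_\infty$ from the origin to the affine hull of the curve. A finite $B$ treats motion much smaller than $1/B$ as static. We also write $\underline w$ for the coordinatewise minimum of $w(t)$ over $t$.

We identify symmetric tensors with homogeneous polynomials. Let $\mathbf H_k(z)$ be the degree $k$ term of $x\mapsto\exp(x^{\mathrm T}z-|x|^2/2)$. Then $E\{\phi(Z)\mathbf H_k(Z)\}$ is the degree $k$ Taylor term of $x\mapsto E\phi(Z+x)$. For a unit vector $v$ and $k\ge1$, let
$$\Psi_k(z,v)=h_{k-1}(v^{\mathrm T}z)\,z-h_{k-1}'(v^{\mathrm T}z)\,v.$$

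A *query procedure with sample size $n$* adaptively submits square integrable functions $q$ of one subject's data. Each answer may be any number within $\{\operatorname{var}(q)/n\}^{1/2}$ of $Eq$, and a guarantee must hold for all such answers. This is the variance form of the statistical query model [Kearns (1998), Feldman et al. (2017)]. It describes methods that use the data through sample averages, such as iterative solvers of estimating equations.

### 2.2. Estimation procedure

The inputs are an integer $L\ge2$ and a rank bound $r$, with $r=1$ if none is available. Set $K=2L^5$ and $J=L^{c_0}$, where $c_0$ is a large absolute integer. For $j=0,\dots,J$, let $t_j=j/J$, and let $I_j\subset[0,1]$ be an interval of length $J^{-3}$ containing $t_j$. Each average below is computed on its own batch of subjects, and the batches have equal size.

*Step 1.* For $k=2,4$, let $\hat S_k(j,l)$ be the average of $D_1D_2\mathbf H_k(Z)$ over subjects with $T_1\in I_j$ and $T_2\in I_l$. For $j<J$, form
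$$\hat F_{k,j}=J^2\{\hat S_k(j+1,j+1)-\hat S_k(j+1,j)-\hat S_k(j,j+1)+\hat S_k(j,j)\}.$$
Let $(\lambda,u)$ be the top eigenpair of $\hat F_{2,j}$, and put $\hat y_j=\max(\lambda,0)^{1/2}u$. Choose the signs successively so that $\hat y_j^{\mathrm T}\hat y_{j-1}\ge0$. Set $\hat x_j=J^{-1}\sum_{i<j}\hat y_i$.

*Step 2.* Build a list of candidates $(j,v)$, each a time index and a direction. Vectors are scaled to unit length, and zero vectors are dropped. The list contains:

* (a) for each $j<J$, a $1/J$-net of the unit circle in the span of the two leading left singular vectors of $\hat F_{4,j}$, viewed as a $d\times d^3$ matrix;
* (b) for $j=0$, the vector $\sum_l\hat\nu_l\hat x_l$, where $\hat\nu$ minimizes, to within $1/J$, the convex function $|\sum_l\nu_l\hat x_l|^2-\sum_l\nu_l|\hat x_l|^2$ over $\sum_l|\nu_l|\le L$;
* (c) for each $j$, a $1/J$-net of the unit sphere in the span of the $r$ leading left singular vectors of $(\hat x_1,\dots,\hat x_J)$;
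* (d) for each $j$, the vectors $\hat x_j-\min_l\hat x_l$ and $\max_l\hat x_l-\hat x_j$, with coordinatewise extrema.

*Step 3.* Let $\hat A(j,k,v)$ be the average of $D_1\Psi_k(Z,v)$ over subjects with $T_1\in I_j$.

First, for every candidate $(j,v)$ from Step 2 and every $k\le K$, add the direction of $\hat A(j,k,v)$ to the list, with index $j$. Second, compute $\hat A(j,k,v)$ for all candidates in the enlarged list and all $k\le K$. Keep the longest of these vectors, and call its direction $v_j$, where $j$ is its time index.

Finally, move outward along the grid. Given $v_j$, let $v_{j\pm1}$ be the direction of the longest of $\hat A(j\pm1,k,v_j)$, $k\le K$, signed so that $v_{j\pm1}^{\mathrm T}v_j\ge0$. Set $\hat\theta(t)=v_j$ for the grid point $t_j$ nearest to $t$.

### 2.3. Properties of the procedure and lower bounds

The conditions involve one integer $\Lambda\ge2$, which may grow with $d$.

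* **(A1)** $Z\sim N(0,I_d)$ is independent of $(T_1,T_2)$, whose density is at least $1/\Lambda$ on $[0,1]^2$. Also $E(D_k^4\mid Z,T_1,T_2)\le\Lambda^4$ for $k=1,2$.
* **(A2)** $E(D_k\mid Z,T_1,T_2)=\mu(U_k)$ for $k=1,2$. The function $\mu$ and its first three derivatives are bounded by $\Lambda$, and $\operatorname{var}[\mu\{w(t)^{\mathrm T}Z\}]\ge1/\Lambda$ for all $t$.
* **(A3)** $\operatorname{cov}(D_1,D_2\mid Z,T_1,T_2)=\langle g(U_1),g(U_2)\rangle+c(T_1,T_2)$. Here $c$ is arbitrary, and $g$ maps $\mathbb R$ into a Hilbert space with $|g|,|g'|,|g''|\le\Lambda$.
* **(A4)** For all $t$, we have $|w|,|w'|,|w''|\le\Lambda$, $|w|\ge1/\Lambda$ and $|\theta'|\ge1/\Lambda$.

Conditionally independent visits satisfy (A3) with $g=0$. A subject effect that is independent of $(Z,T_1,T_2)$ and enters the mean smoothly is also covered: take $g(u)$ to be the centered subject-specific mean, viewed as an element of $L^2$. The condition further allows an exchangeable nonnegative correlation with a smooth standard deviation, and additive serially correlated errors independent of $Z$. None of $\mu$, $g$ and $c$ needs to be known.

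**Theorem 1.** *Assume (A1)–(A4). Let $B\ge1$, $0<\varepsilon<1$ and $L\ge\max(\Lambda,B,d,1/\varepsilon)$. Suppose that one of the following holds:*

* *(i) $|w(t)|$ is constant, and $a=a_B$;*
* *(ii) the vectors $w(t)$ span at most $r$ dimensions, and $a=a_B$;*
* *(iii) $w(t)\ge0$ for all $t$, and $a=|\underline w|$.*

*There is a constant $C$, depending only on $r$, such that*
$$n\ge L^C/V(a)$$
*independent subjects give $\operatorname{err}(\hat\theta)\le\varepsilon$ with probability at least $1-\varepsilon$. The running time is at most $nL^C$. The same accuracy is attained by a query procedure with sample size $n$ and $L^C$ queries.*

Case (iii) includes the $\ell_1$ normalization of Jiang, Ma and Wang. Case (ii) includes weights spanned by a fixed number of basis functions, under any normalization. Conditions (A2) and (A4) imply $V(a)\ge1/(4\Lambda)$ whenever $a\le\Lambda^{-4}/2$; see Appendix D. For such curves the procedure is polynomial in $L$, with one exponent for all links.

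The next theorem shows that the factor $1/V(a)$ is needed for every link. The procedure may know the link and the shape of the curve.

**Theorem 2.** *Let $\mu$ and $w$ satisfy the bounds in (A2) and (A4). Let $e_0$ be a unit vector such that $\alpha(t)=e_0^{\mathrm T}w(t)$ satisfies*
$$\alpha(t)\ge a>0,\qquad |\alpha(s)-\alpha(t)|\le\omega\qquad\text{for all }s,t.$$
*Let $M\ge2$, $p\ge16$ and $L=\max(\Lambda,M,p)$. Suppose that $\delta=p^{-1/4}\bar\sigma^2/(\bar\sigma^2-a^2)\le1$.*

*There are an absolute constant $C$, a finite set $\mathcal E$ of nonnegative unit vectors in $\mathbb R^p$ with equal $\ell_1$ norms, and laws $P_e$, $e\in\mathcal E$, with the following properties. Under $P_e$ there are $M$ visits with two-valued outcomes, the link is $\mu$, the weights are*
$$w_e(t)=\big(w(t)-\alpha(t)e_0,\ \alpha(t)e\big)\in\mathbb R^{d+p},$$
*and (A1)–(A4) hold with constant $L^C$. If*
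$$n\le L^{-C}\min\{\omega^{-2},\ V(a)^{-(1-\delta)}\},\tag{5}$$
*then for every procedure with sample size $n$ and $Q$ queries there are $e\in\mathcal E$ and admissible answers for which*
$$P\{\operatorname{err}(\hat\theta)<a/(2\Lambda)\}\le(1+32nQ)\,2^{-p^{1/4}/2}.\tag{6}$$

Each $w_e$ is a rotation of $w$ after $p$ irrelevant scores have been added. If $a_\infty>0$, we may point $e_0$ at the nearest point of the affine hull, which gives $a=a_\infty$ and $\omega=0$. Hence, in cases (i) and (ii), whenever $a_B=a_\infty$ for a polynomial $B$, the two theorems match up to polynomial factors and the exponent $\delta$. A polynomially large $p$ makes $\delta$ tend to zero. In case (iii) the theorems match when each weight either is constant or vanishes at some time.

The obstruction is computational. With exponentially many queries, Step 3 can be started from a net of the whole sphere, and a polynomial $n$ then suffices.

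For the last theorem, consider a sequence of links and curves, indexed by $d$, that satisfy the bounds in (A2) and (A4) with $\Lambda$ polynomial in $d$. For $c>0$, let $\mathcal P_{d,c}$ contain all laws that satisfy (A1)–(A4) with constant $d^c$, have the given link, and have as weights a linear isometric image of the given curve in dimension at most $d^c$. Call the sequence *polynomially learnable* if, for each $c$ and all large $d$, some query procedure with $n$ and $Q$ polynomial in $d$ attains error $d^{-c}$ with probability at least $2/3$ throughout $\mathcal P_{d,c}$.

**Theorem 3.** *Suppose the curves have constant Euclidean norm, or span a bounded number of dimensions. The sequence is polynomially learnable if and only if, for some $b>0$,*
$$V(a_{d^b})\ge d^{-b}\qquad\text{for all large }d.\tag{7}$$
*When (7) holds, the procedure of Section 2.2 succeeds in polynomial time from two visits per subject.*

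## 3. Illustration with sinusoidal links

Let $\mu(u)=\frac14\cos(\gamma u)$ with $\gamma\ge1$. Direct calculation gives
$$V(a)=\tfrac1{32}\,e^{-\gamma^2a^2}\big\{1-e^{-\gamma^2(\bar\sigma^2-a^2)}\big\}^2.$$
The cost is thus exponential in $\gamma^2a^2$.

### 3.1. The choice of norm

For constant weights, the normalization is a convention. For moving weights it is part of the model, and it can decide tractability.

Let $w(t)=(t,1-t,e)$, where $e\in\mathbb R^p$ is an unknown nonnegative unit vector. The $\ell_1$ norm is constant in $t$, so after a fixed rescaling the weights lie in the simplex. By Theorem 1(iii), $e^{\gamma^2}$ subjects suffice up to polynomial factors. Theorem 2, applied to $(t,1-t,1)$ with $e_0$ the third coordinate vector, gives (6) for $n$ up to $e^{(1-2p^{-1/4})\gamma^2}$, again up to polynomial factors.

Now replace $w$ by $\theta=w/|w|$. The directions are unchanged, but $\theta(0)+\theta(1)-\sqrt3\,\theta(1/2)=0$. Hence $a_B=0$ for $B=14$, and the cost is polynomial in $p$ and $\gamma$.

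### 3.2. Estimating equations that are linear in the outcomes

For a given working covariance, generalized estimating equations [Liang and Zeger (1986)] average functions of the form $q_0+q_1D_1+q_2D_2$, where the $q_i$ depend on the scores and times. We call these *linear queries*. They can fail even when $a=0$.

**Proposition 2.** *Let $\mu(u)=\frac14\cos(\gamma u)$ and $w(t)=(e\cos t,\,e\sin t)$, where $e\in\mathbb R^p$ is an unknown unit vector and $p\ge16$. Let there be two conditionally independent $\pm1$ outcomes at independent uniform times. If $n\le\frac14e^{(1-p^{-1/4})\gamma^2}$, then for every procedure with $Q$ linear queries there are $e$ and admissible answers for which $P\{\operatorname{err}(\hat\theta)<1/2\}$ is at most the right side of (6).*

This curve has $a_B=0$ for $B=16$, so the procedure based on products is polynomial in $p$ and $\gamma$.

### 3.3. Beyond query procedures

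A continuous learning with errors (CLWE) sample [Bruna et al. (2021)] consists, after rescaling, of $Y\sim N(0,I_p)$ and a phase $\varphi=\gamma a\,e^{\mathrm T}Y+\xi$ modulo $2\pi$, where $\xi$ is normal noise. Take any known curve $v(t)$. Draw visit times and a standard normal vector $Y'$, and then draw independent signs with means $\frac14\cos\{\varphi+\gamma v(T_k)^{\mathrm T}Y'\}$.

This produces a subject from (2) with weights $(v(t),ae)$, a random intercept, and any number of visits. An efficient estimator of these weights, of any kind, would therefore recover the CLWE secret.

## 4. Conclusion and discussions

Under (A1)–(A4), two visits per subject reveal either the direction of the weights or how the weights move. The normalization then locates the curve up to its static part, and the remaining cost is the reciprocal of $V(a)$. Once the weights are known, model (1) has a scalar index and can be fitted by standard spline methods.

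The results have several limits. The scores are normal, standardized and constant in time. The polynomial exponents are large, and we have not tried to reduce them. Theorem 2 concerns query procedures and a least favorable dependence, so a particular dependence may make a particular link easier. For nonnegative weights of unbounded rank, our bounds match only in the case noted after Theorem 2. It would be interesting to settle that case in full, and to treat nonnormal scores.

## Appendix A: Proof of Proposition 1

Draw $T$ uniformly and $Y'\sim N(0,I_p)$, independently of each other and of $(Y,D)$. Put
$$Z=(Y\cos T-Y'\sin T,\ Y\sin T+Y'\cos T).$$
Given $T$, this is a rotation of $(Y,Y')$. Hence $Z$ is standard normal and independent of $T$. Since $w(T)^{\mathrm T}Z=e^{\mathrm T}Y$, we have $E(D\mid Z,T)=\mu\{w(T)^{\mathrm T}Z\}$. ∎

## Appendix B: Proof of Theorem 1

We write $x\lesssim y$, or $x=O(y)$, if $|x|\le L^Cy$ for an absolute constant $C$ that does not depend on $c_0$. By taking $c_0$ large, a quantity that is $O(J^{-1/12})$ becomes smaller than any given quantity that is $\gtrsim1$. We use finitely many such comparisons. Write $V=V(a)$ and $w_j=w(t_j)$.

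### B.1. Preliminary facts

We have $\sum_kk\mu_k(t)^2=\sigma^2E\mu'(\sigma G)^2\le L^4$. With (A2) and $K=2L^5$, this gives
$$\sum_{k>K}\mu_k(t)^2\le\frac1{2L}\le\sum_{k=1}^K\mu_k(t)^2.\tag{8}$$

Let $w_*$ be the minimizing vector $\int w\,d\nu$ in (4) in cases (i) and (ii), and let $w_*=\underline w$ in case (iii). Then $|w_*|=a$ and $w_*^{\mathrm T}\{w(t)-w_*\}\ge0$. In the first two cases this holds because $w_*$ is the shortest vector in a convex set containing the curve. In the third, both vectors are nonnegative. It follows that $\bar\sigma^2-a^2\ge|w(t)-w_*|^2$ for all $t$.

By (A4), $|w'|\ge\sigma|\theta'|\ge\Lambda^{-2}$. Taylor's theorem gives $|w(\Lambda^{-3})-w(0)|\ge\Lambda^{-5}/2$. Therefore
$$\bar s:=(\bar\sigma^2-a^2)^{1/2}\ge\Lambda^{-5}/4.\tag{9}$$

For any $0\le a<\bar\sigma$, put $b_k(s)=E\{\mu(sG+aG')h_k(G)\}$. With $s(t)^2=\sigma(t)^2-a^2$ and $\rho(t)=s(t)/\sigma(t)$, Mehler's formula gives $b_k\{s(t)\}=\rho(t)^k\mu_k(t)$. For $0<s\le\bar s$, the $N(0,s^2)$ density is at most $\bar s/s$ times the $N(0,\bar s^2)$ density. Comparing variances, we get
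$$\sum_{k\ge1}b_k(s)^2\le(\bar s/s)\,V(a).\tag{10}$$
Differentiating the normal density in $s$ and using the Hermite recursion gives
$$s\,b_k'(s)=k\,b_k(s)+\sqrt{(k+1)(k+2)}\;b_{k+2}(s).\tag{11}$$

For a unit vector $v$, Gaussian integration by parts and Mehler's formula give
$$E\big[\mu\{w(t)^{\mathrm T}Z\}\Psi_k(Z,v)\big]=\ell(t)\theta(t),\qquad \ell(t)=\sqrt k\,\mu_k(t)\{v^{\mathrm T}\theta(t)\}^{k-1}.\tag{12}$$
Also $\Psi_k=\sqrt k\,h_k(v^{\mathrm T}Z)v+h_{k-1}(v^{\mathrm T}Z)(I-vv^{\mathrm T})Z$, so $E|\Psi_k|^2=k+d-1$.

Finally, let $\mathbf X$ have rank at most $r$, and let $\Pi$ project onto the $r$ leading left singular vectors of $\hat{\mathbf X}$. By Weyl's inequality,
$$\|(I-\Pi)\mathbf X\|_{\rm op}\le2\|\hat{\mathbf X}-\mathbf X\|_{\rm op}.\tag{13}$$

### B.2. Sampling error

**Lemma 1.** *If $C$ in Theorem 1 is large enough, then with probability at least $1-\varepsilon$ every average in Steps 1 and 3 is within $J^{-3}\min(1,V^{1/2})$ of the corresponding conditional expectation. In the query model this holds surely.*

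*Proof.* Each average is the ratio of the sample means of $q1_W$ and $1_W$. Here $W$ is an event about the times with $P(W)\ge J^{-6}/L$, and $E(|q|^2\mid T_1,T_2)\lesssim1$. Given the earlier batches, $q$ is fixed. On a batch of size $n'$, both sample means thus have mean squared error $O(1/n')$.

If both errors are at most $J^{-10}\min(1,V^{1/2})$, the ratio has the required accuracy. Since $V\le L^2$, Chebyshev's inequality bounds the failure probability by $O\{J^{20}/(n'V)\}$. The number of averages is at most a power of $L$ that depends only on $r$, and a union bound completes the proof.

In the query model, submit each coordinate of the numerator and the denominator. The squared errors sum to $O(1/n)$. ∎

From now on we work on the event of Lemma 1.

### B.3. What the products reveal

Let $f=(\mu,g)$ and $\phi(u)=|f'(u)|^2$. Both $\phi$ and its Lipschitz constant are $O(1)$. For a fixed $t$, write
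$$y=w'(t),\qquad \tau=y^{\mathrm T}\theta(t),\qquad \psi(\xi)=E\phi\{\sigma(t)(G+\xi)\},\qquad \psi_i=\psi^{(i)}(0).$$
For $x\in\mathbb R^d$, put $\xi=\theta(t)^{\mathrm T}x$ and $\zeta=y^{\mathrm T}x$. Define the tensors
$$F_2(t)=\psi_0\zeta^2+2\tau\psi_2\,\zeta\xi+\tfrac12(|y|^2\psi_2+\tau^2\psi_4)\,\xi^2,\tag{14}$$
$$F_4(t)=\xi^2\big\{\tfrac12\psi_2\,\zeta^2+\tfrac13\tau\psi_4\,\zeta\xi+\tfrac1{24}(|y|^2\psi_4+\tau^2\psi_6)\,\xi^2\big\}.\tag{15}$$

**Lemma 2.** *For $k=2,4$ and $j<J$, we have $|\hat F_{k,j}-F_k(t_j)|\lesssim1/J$.*

*Proof.* By (A2) and (A3),
$$E(D_1D_2\mid Z,T_1,T_2)=\langle f(U_1),f(U_2)\rangle+c(T_1,T_2).$$
The last term drops out because $E\mathbf H_k(Z)=0$. Hence $\hat S_k(j,l)$ is within $O(J^{-3})$ of $E\{\langle f(w_j^{\mathrm T}Z),f(w_l^{\mathrm T}Z)\rangle\mathbf H_k(Z)\}$. Taking the mixed difference and applying Taylor's theorem, we obtain
$$\begin{aligned}\hat F_{k,j}&=J^2E\big\{|f(w_{j+1}^{\mathrm T}Z)-f(w_j^{\mathrm T}Z)|^2\,\mathbf H_k(Z)\big\}+O(1/J)\\&=E\big\{\phi(w_j^{\mathrm T}Z)(y^{\mathrm T}Z)^2\,\mathbf H_k(Z)\big\}+O(1/J).\end{aligned}$$
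The last expectation is the degree $k$ Taylor term in $x$ of
$$E\big[\phi\{w_j^{\mathrm T}(Z+x)\}\{y^{\mathrm T}(Z+x)\}^2\big]=\zeta^2\psi(\xi)+2\tau\zeta\psi'(\xi)+|y|^2\psi(\xi)+\tau^2\psi''(\xi).$$
Its terms of degrees two and four are (14) and (15). ∎

**Lemma 3.** *The list of Step 2 contains a candidate $(j,v)$ for which either*
$$|v^{\mathrm T}\theta(t_j)|\ge1-1/(2K),\tag{16}$$
*or, for a maximizer $t^*$ of $\sigma$,*
$$|t_j-t^*|\le1/J\quad\text{and}\quad\{v^{\mathrm T}\theta(t_j)\}^2\ge1-a^2/\bar\sigma^2-O(J^{-1/4}).\tag{17}$$

*Proof.* **Case 1: $|F_4(t_j)|>J^{-3/4}$ for some $j<J$.** Let $(\theta,\theta_\perp)$ be an orthonormal basis of the plane spanned by $\theta=\theta(t_j)$ and $y$. Let $c_i$ be the value of $F_4(t_j)$ on $4-i$ copies of $\theta$ and $i$ copies of $\theta_\perp$. The factor $\xi^2$ in (15) gives $c_3=c_4=0$.

The flattened tensor has rank at most two. It maps the unit vector $\theta^{\otimes(3-i)}\otimes\theta_\perp^{\otimes i}$ to $c_i\theta+c_{i+1}\theta_\perp$. Let $\Pi$ project onto the plane in Step 2(a), and put $z=|(I-\Pi)\theta|\le1$. By (13) and Lemma 2,
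$$|c_i|\,z\le|c_{i+1}|+O(1/J),\qquad i=0,1,2.$$
Starting from $c_3=0$, we get $z^3\max_i|c_i|\lesssim1/J$. Since $|F_4(t_j)|^2=c_0^2+4c_1^2+6c_2^2$, it follows that $z\lesssim J^{-1/12}$. A point of the net therefore satisfies (16).

**Case 2: $|F_4(t_j)|\le J^{-3/4}$ for all $j<J$.** The component of $y$ orthogonal to $\theta$ has length $\sigma|\theta'|\ge L^{-2}$. So the basis of the plane dual to $(\theta,y)$ has vectors of length $O(1)$. Evaluating (15) on this basis gives $|\psi_2|+|\tau\psi_4|\lesssim J^{-3/4}$ at these grid points. By (14),
$$|F_2(t_j)-\psi_0(t_j)\,w'(t_j)w'(t_j)^{\mathrm T}|\lesssim J^{-3/4}.$$

The factor $\psi_0$ is nearly constant in time. Indeed, $\psi_0(t)=E\phi\{\sigma(t)G\}$ and $\psi_2(t)=E[\phi\{\sigma(t)G\}(G^2-1)]$, and so
$$\frac{d\psi_0}{dt}=\frac{\sigma'}{\sigma}\,\psi_2.$$
The function $\psi_2$ has Lipschitz constant $O(1)$ in $t$, so it is $O(J^{-3/4})$ on all of $[0,1]$. Hence $\psi_0(t)=\psi_0(0)+O(J^{-3/4})$. The Gaussian Poincaré inequality gives $\psi_0\ge E\mu'(\sigma G)^2\ge L^{-3}$.

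Perturbation of a rank one matrix now puts $\hat y_j$ within $O(J^{-3/4})$ of $\pm\psi_0(0)^{1/2}w'(t_j)$. Consecutive values of $w'$ differ by at most $L/J$ and have length at least $L^{-2}$. The sign rule of Step 1 therefore produces one common sign. Summing, we find $\kappa$ with $\kappa^2=\psi_0(0)$ such that
$$\max_j|\hat x_j-\kappa(w_j-w_0)|\lesssim J^{-3/4}.\tag{18}$$

It remains to locate the curve. For (17), it suffices to find $t_j$ within $1/J$ of $t^*$ and a vector $x$ whose line contains a unit vector within $1/J$ of a candidate at $j$, with
$$|w_j-x|^2\le a^2+O(J^{-1/4}).\tag{19}$$
This is because $x\ne0$ by (9), and $|w_j-x|$ bounds the distance from $w_j$ to the line through $x$.

In case (i), take $t^*=0$. Constant norm gives $2w_0^{\mathrm T}(w_l-w_0)=-|w_l-w_0|^2$. By (18), the criterion in Step 2(b) is uniformly within $O(J^{-3/4})$ of
$$\kappa^2\Big\{\Big|w_0+\sum_l\nu_l(w_l-w_0)\Big|^2-|w_0|^2\Big\}.$$
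Moving the optimal measure in (4) to the grid gives a feasible $\nu$ for which the first norm is at most $a+O(1/J)$. Thus $x=-\kappa^{-1}\sum_l\hat\nu_l\hat x_l$ satisfies (19) with $j=0$.

In case (ii), the matrix with columns $\kappa(w_l-w_0)$ has rank at most $r$. By (18), it is estimated with operator norm error $O(J^{-1/4})$. By (13), every $w_l-w_0$ is within $O(J^{-1/4})$ of the subspace in Step 2(c). The same then holds for $w_j-w_*=\int(w_j-w)\,d\nu$. Its projection $x$ on that subspace satisfies (19), for every $j$.

In case (iii), one of the two vectors in Step 2(d), according to the sign of $\kappa$, equals $|\kappa|(w_j-\underline w)+O(J^{-3/4})$. Here we have used $d\le L$. Dividing by $|\kappa|$ gives (19), for every $j$. ∎

### B.4. From a candidate to the whole curve

**Lemma 4.** *The enlarged list of Step 3 contains a candidate satisfying (16).*

*Proof.* By Lemma 3, we may start from a candidate $(j,v)$ satisfying (17). By (8), the terms with $k\le K$ contribute at least half of the sum in (3). So some $k\le K$ has $b_k(\bar s)^2\ge V/(2K)$.

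This coefficient can be exponentially small, so we need to control its relative change over $I_j$. For $t\in I_j$, (9) gives $0\le\bar s-s(t)\lesssim1/J$. By (10) and (11), $|b_k'(s)|\lesssim V^{1/2}$ on $[\bar s/2,\bar s]$. Hence
$$|b_k\{s(t)\}-b_k(\bar s)|\lesssim V^{1/2}/J.$$
Thus $\rho(t)^k\mu_k(t)$ has constant sign on $I_j$, and its absolute value is $\gtrsim V^{1/2}$.

By (9) and (17), $|v^{\mathrm T}\theta(t)|\ge\rho(t)\{1-1/(2K)\}$ on $I_j$. Therefore $\ell(t)$ in (12) also has constant sign there, and $|\ell(t)|\gtrsim V^{1/2}$. The conditional expectation estimated by $\hat A(j,k,v)$ is then $\bar\ell\,\bar\theta$, where $|\bar\ell|\gtrsim V^{1/2}$ and $\bar\theta$ is a convex combination of the $\theta(t)$, $t\in I_j$. By Lemma 1, the direction of $\hat A(j,k,v)$ is within $O(J^{-3})$ of $\pm\theta(t_j)$. ∎

*Proof of Theorem 1.* For every unit $v$ and $k\le K$, the function $\ell\theta$ in (12) has Lipschitz constant $O(1)$. So every vector computed in Step 3 satisfies
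$$|\hat A(j,k,v)-\ell(t_j)\theta(t_j)|\lesssim J^{-3}.\tag{20}$$
If $(j,v)$ satisfies (16), then (8) provides $k\le K$ with $|\ell(t_j)|\gtrsim1$. By Lemma 4, the longest vector in the second round therefore has length $\gtrsim1$. By (20), its direction $v_j$ is within $O(J^{-3})$ of $\pm\theta(t_j)$, whichever candidate produced it.

Since $|\theta(t_{j\pm1})-\theta(t_j)|\lesssim1/J$, the pair $(j\pm1,v_j)$ satisfies (16). The same argument bounds the error of $v_{j\pm1}$ by the same $O(J^{-3})$, so errors do not accumulate. The sign rule preserves a common sign. Hence $\operatorname{err}(\hat\theta)\lesssim1/J$, which is at most $1/L\le\varepsilon$ for large $c_0$.

Apart from the averages, the procedure performs polynomially many singular value decompositions and solves one convex quadratic program, all of polynomial size. This gives the running time. ∎

## Appendix C: Proof of Theorem 2

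We use the set system of Nisan and Wigderson (1994). Put $\eta=p^{-1/4}$, and choose a prime $p_0\in[\sqrt p/2,\sqrt p]$. Identify $p_0^2$ of the coordinates with $\mathbb F_{p_0}^2$. Let $\mathcal E$ consist of the normalized indicators of the graphs of polynomials of degree at most $\eta p_0$. Two such graphs share at most $\eta p_0$ points. Hence
$$0\le e^{\mathrm T}e'\le\eta\quad(e\ne e'),\qquad|\mathcal E|\ge2^{p^{1/4}/2}.\tag{21}$$

The next lemma is the usual counting argument for statistical queries [Feldman et al. (2017)].

**Lemma 5.** *Let $P_0$ and $P_e$, $e\in\mathcal E$, have densities in $[1/2,2]$ with respect to a law $P^\circ$. Let $\Delta_e\in L^2(P^\circ)$ satisfy $\|\Delta_e\|\le1$ and $|\langle\Delta_e,\Delta_{e'}\rangle|\le1/(32n)$ for $e\ne e'$. Suppose that every permitted query with mean zero and norm one under $P^\circ$ satisfies*
$$|E_eq-E_0q-\langle q,\Delta_e\rangle|\le1/(4\sqrt n).\tag{22}$$
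*Then there are admissible answers under which any procedure with $Q$ queries identifies a uniformly drawn $e$ with probability at most $(1+32nQ)/|\mathcal E|$.*

*Proof.* Answer $E_0q$ whenever this is admissible, and $E_eq$ otherwise. Admissibility is unchanged by centering and scaling, so let $q$ be standardized under $P^\circ$. Then $\operatorname{var}_e(q)\ge1/2$, and $E_0q$ is admissible unless $|\langle q,\Delta_e\rangle|>1/(4\sqrt n)$.

Suppose this happens for $N$ values of $e$. Summing the corresponding $\Delta_e$ with suitable signs gives
$$\frac{N^2}{16n}\le\Big\|\sum\pm\Delta_e\Big\|^2\le N+\frac{N^2}{32n},$$
so $N\le32n$.

Fix the randomness of the procedure, and run it with the answers $E_0q$. For all but $32nQ$ values of $e$, the actual run coincides with this one. Its output is correct for at most one of them. ∎

**A dependence that is blind to translation.** Let $R=4L^2$. Let $\chi$ be a fixed smooth function that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $\tilde\mu$ be the $2\pi R$-periodic extension of $\mu(u)\chi(u/R)$ from $[-\pi R,\pi R]$. By (A2) and Parseval's identity,
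$$\tilde\mu(u)=\sum_{j\ge0}\lambda_j\cos(ju/R+\varphi_j),\qquad\sum_j\lambda_j^2(1+j)^6\lesssim1.$$
Put $\pi_j=1/\{(j+1)(j+2)\}$, so that $\sum_j\pi_j=1$. In $\ell^2(\mathbb R^2)$, define
$$\Phi(u)=\Big(\lambda_j\pi_j^{-1/2}\big(\cos(ju/R+\varphi_j),\ \sin(ju/R+\varphi_j)\big)\Big)_{j\ge0},\qquad\iota=\big(\pi_j^{1/2}(1,0)\big)_{j\ge0}.$$
Then $|\iota|=1$ and $\langle\Phi(u),\iota\rangle=\tilde\mu(u)$, and $\Phi,\Phi',\Phi''$ are $O(1)$. Moreover,
$$\langle\Phi(u),\Phi(u')\rangle=\sum_j\lambda_j^2\pi_j^{-1}\cos\{j(u-u')/R\}=:\Gamma_0(u-u').$$

Set $g=\Phi-\tilde\mu\,\iota$ and $\Gamma(u,u')=\mu(u)\mu(u')+\langle g(u),g(u')\rangle$. Since $\langle g(u),g(u')\rangle=\Gamma_0(u-u')-\tilde\mu(u)\tilde\mu(u')$, we have
$$\Gamma(u,u')=\Gamma_0(u-u')\qquad\text{for }|u|,|u'|\le R.\tag{23}$$

**The laws.** Under $P^\circ$, let the scores $(Z,Y)\in\mathbb R^{d+p}$ be standard normal, the times uniform, and $s_1,\dots,s_M$ uniform signs, all independent. Put
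$$U_k^0=\{w(T_k)-\alpha(T_k)e_0\}^{\mathrm T}Z,\qquad U_k=U_k^0+\alpha(T_k)\,e^{\mathrm T}Y,\qquad D_k=As_k.$$
Define $P_e$ and $P_0$ by the densities
$$f_e=1+A^{-1}\sum_ks_k\mu(U_k)+A^{-2}\sum_{k<l}s_ks_l\,\Gamma(U_k,U_l),$$
$$f_0=1+A^{-1}\sum_ks_k\mu_0(T_k)+A^{-2}\sum_{k<l}s_ks_l\,\Gamma_0(U_k^0-U_l^0).$$
Choose $1\le A\lesssim1$ so that $M\Lambda/A$, $M^2\sup|\Gamma|/A^2$ and $M^2\sup|\Gamma_0|/A^2$ are all at most $1/4$. Both densities then lie in $[1/2,3/2]$.

Under $P_e$ the scores and times keep their distribution. Given them, $D_k$ has mean $\mu(U_k)$ and $D_kD_l$ has mean $\Gamma(U_k,U_l)$. Thus (A1)–(A4) hold with constant $L^C$.

**Verification of (22).** We may assume $n\le2^{p^{1/4}/2}\le e^L$, since otherwise (6) is trivial. Let
$$\Delta_e=A^{-1}\sum_ks_k\{\mu(U_k)-\mu_0(T_k)\},$$
so that $\|\Delta_e\|\le1$. The remainder $f_e-f_0-\Delta_e$ is the difference of the two quadratic sums, and we bound it in two parts.

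By (23), replacing $\Gamma(U_k,U_l)$ with $\Gamma_0(U_k-U_l)$ matters only if some $|U_k|>R$. This event has probability at most $2Me^{-8L^2}$, and the change is at most one. Its norm is thus at most $\sqrt{2M}\,e^{-4L^2}\le1/(8\sqrt n)$.

Next, $U_k-U_l$ differs from $U_k^0-U_l^0$ by at most $\omega|e^{\mathrm T}Y|$, and $\Gamma_0$ has Lipschitz constant $O(1)$. This part has norm $O(\omega)$, which is at most $1/(8\sqrt n)$ by (5). Now (22) follows from the Cauchy–Schwarz inequality.

**Correlations.** Let $\tilde a^2=(1-\eta)a^2$ and $e\ne e'$. At time $t$, the scores under $e$ and $e'$ have common variance $\sigma(t)^2$. By (21), their correlation is
$$1-\frac{\alpha(t)^2(1-e^{\mathrm T}e')}{\sigma(t)^2}\in\Big[0,\ 1-\frac{\tilde a^2}{\sigma(t)^2}\Big].$$
Also $\sigma(t)^2-\tilde a^2\ge\eta\,\sigma(t)^2$. Mehler's formula and (10), applied with $\tilde a$ in place of $a$, give
$$0\le\langle\Delta_e,\Delta_{e'}\rangle\le\frac M{A^2}\int_0^1\sum_{k\ge1}\mu_k(t)^2\Big(1-\frac{\tilde a^2}{\sigma(t)^2}\Big)^k dt\lesssim V(\tilde a).$$

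With $x=a^2/\bar\sigma^2$, we have
$$\log\frac{1-(1-\eta)x}{1-x}\le\frac{\eta x}{1-x}=\delta x\le-\delta\log(1-x).$$
Hence $1-\tilde a^2/\bar\sigma^2\le(1-x)^{1-\delta}$. Hölder's inequality in (3) then yields $V(\tilde a)\le L^2V(a)^{1-\delta}$. By (5), $\langle\Delta_e,\Delta_{e'}\rangle\le1/(32n)$, so Lemma 5 applies.

Finally, $|e\pm e'|\ge1$ by (21). The directions of $w_e$ and $w_{e'}$ therefore differ by at least $a/\Lambda$, for either sign. An estimate with error below $a/(2\Lambda)$ identifies $e$, and (6) follows. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 2

We first check the claim made after Theorem 1. By (3), and by (8) with $\Lambda$ in place of $L$,
$$V(a)\ge\frac1{2\Lambda}\big(1-a^2\Lambda^2\big)^{2\Lambda^5}\ge\frac1{4\Lambda}\qquad\text{if }a\le\Lambda^{-4}/2.\tag{24}$$

*Proof of Theorem 3.* Linear isometries preserve $a_B$, $V$, constant norm and rank. Sufficiency and the last assertion thus follow from Theorem 1 with $B=d^b$.

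Suppose (7) fails. Then for every $b$ there are infinitely many $d$ with $V(a_B)<d^{-b}$, where $B=d^b$. If $b$ is large, (24) gives $a_B>\Lambda^{-4}/2$ for these $d$.

Let $w_*$ be the minimizing vector in (4), and put $e_0=w_*/a_B$. By convexity, $\int\alpha\,d\nu\ge a_B$ for every feasible $\nu$. Point masses give $\alpha(t)\ge a_B$. The measure with mass $(B+1)/2$ at $s$ and mass $-(B-1)/2$ at $t$ gives $\alpha(t)-\alpha(s)\le2\Lambda/(B-1)$.

Apply Theorem 2 with $a=a_B$, $\omega=2\Lambda/(B-1)$, $M=2$ and $p=(32\Lambda^{12}d)^4$. By (9), $\delta\le1/2$. The dimension, the constants of the laws $P_e$, and the reciprocal of the accuracy $a_B/(2\Lambda)$ are all less than $d^c$, for some $c$ that does not depend on $b$.

Consider a procedure for $\mathcal P_{d,c}$ with $n,Q\le d^{c'}$. If $b$ is large relative to $c$ and $c'$, then (5) holds along the infinite sequence above. The right side of (6) tends to zero along it, so the sequence is not polynomially learnable. ∎

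*Proof of Proposition 2.* Take $\mathcal E$ from (21). Under $P^\circ$, let the outcomes be independent uniform signs, independent of the scores and times. The law $P_e$ has density $\prod_{k=1}^2\{1+D_k\mu(U_k)\}$. Let $P_0$ have density $1+\mu_0(D_1+D_2)$, where $\mu_0=E\mu(G)$. Both densities lie in $[1/2,2]$.

Put $\Delta_e=\sum_kD_k\{\mu(U_k)-\mu_0\}$, so that $\|\Delta_e\|\le1$. The term $D_1D_2\mu(U_1)\mu(U_2)$ is orthogonal to every linear query, so the left side of (22) is zero. For $e\ne e'$,
$$0\le\langle\Delta_e,\Delta_{e'}\rangle=\tfrac18e^{-\gamma^2}\{\cosh(\gamma^2e^{\mathrm T}e')-1\}\le\tfrac18e^{-(1-\eta)\gamma^2}\le\frac1{32n}.$$
An error below $1/2$ identifies $e$, and Lemma 5 completes the proof. ∎
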